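\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Block Designs and the Linear Capacity of Two-File MDS-TPIR over GRS Codes with $\min\{K,N-K\}(T-1)\le N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two files are stored on $N$ servers with an $(N,K)$-MDS code over $\F$, and a user wants one of them while hiding the choice from any $T$ servers (MDS-TPIR). Sun, Tao, Xu and Zhang recently gave schemes for this problem with file size $K\binom NK$, and proved optimality among linear schemes for $K=T=2$. We determine how far their rate and their file size can be improved by zero-error $\F$-linear schemes. We assume that $T\ge2$, that $k=\min\{K,N-K\}\ge2$, and that $k(T-1)\le N$. The last condition always holds for $T\le3$.
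\begin{itemize}
\item For every generalized Reed-Solomon (GRS) code, the linear capacity is $\bigl(2-\frac kK(1-\rho)\bigr)^{-1}$, where $\rho=\frac{k+T-1}{N}-\frac{(k-1)(T-1)}{N(N-T+1)}$. No scalar linear MDS code does better. For $T\ge3$ this exceeds the rate of Sun et al.
\item If $k(T-1)<N$, a scheme of this rate with file size $L$ can exist only if $N\mid L$ and there is a $T$-design on $N$ points with block size $k$ and an explicit number of blocks. This holds even if the download length is random. For GRS codes with $q\ge\binom N{T-1}$ the condition is also sufficient.
\item For $T=2$ and any GRS code, the least file size at this rate is therefore $K$ times the least number of blocks of a $2$-$(N,K,\lambda)$ design. Computing it includes the existence problems for projective planes and Hadamard matrices. For $T\ge k$ and $k(T-1)<N$, it is at least $K\binom NK$.
\end{itemize}
\end{abstract}

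\section{Introduction}

Private information retrieval (PIR), introduced by Chor et al.~\cite{chor}, lets a user download a file from several servers without telling them which file is wanted. When the files are large, the main figure of merit is the \emph{rate}, the file size divided by the download. Its supremum is the \emph{capacity}. A second figure of merit is the \emph{file size}, or sub-packetization, which is the number of symbols into which a file must be cut.

In the MDS-TPIR model, each of $M$ files is spread over $N$ servers by the same $(N,K)$-MDS code, and any $T$ servers may pool their queries. The capacity is known when $K=1$ or $T=1$~\cite{sj1,sj2,bu}. For the other cases, Freij-Hollanti et al.~\cite{fghk} conjectured a formula which for two files reads $(1+\frac{K+T-1}N)^{-1}$. It is a valid upper bound for linear schemes of full support-rank~\cite{holzbaur}, a class recently studied further in~\cite{sz}. Sun and Jafar~\cite{sj3} refuted the conjecture in general with a scheme of rate $3/5$ for $(M,N,T,K)=(2,4,2,2)$. They also found the two-file capacity for $K=N-1$ and for $(2,4,3,2)$.

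The work closest to ours is that of Sun, Tao, Xu and Zhang~\cite{stxz}, who developed this counterexample into the \emph{disguise-and-squeeze} framework. For two GRS-coded files and $T=2$ they reach rate $\frac{N^2-N}{N^2+KN-2K}$, and they show that no linear scheme does better when $K=2$. For $T\ge3$ they give schemes with a small error probability, built from exterior products. These schemes have file size $K\binom NK$, and the one for $T=2$ uses a field of size at least $\binom{N-1}{K-1}$. Sun et al.\ ask whether the field can be made smaller and whether the error can be removed.

The least file size of an optimal scheme has been studied for $K=1$ or $T=1$~\cite{zx,xz,dornadula}. For $T=1$ it drops sharply once the download length is allowed to be random~\cite{tsc,zhu}. Block designs have served to construct PIR schemes in other storage models~\cite{lavauzelle,ss}. Here they turn out to be necessary.

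Throughout the paper we write $s=T-1$ and $k=\min\{K,N-K\}$, and we assume
\begin{equation}\label{range}
T\ge2,\qquad k\ge2,\qquad ks\le N .
\end{equation}
This covers all $2\le K\le N-2$ when $T\le3$, and all large $N$ for any fixed $K,T\ge2$. Define
\begin{equation}\label{rho}
\rho=\frac{k+s}{N}-\frac{(k-1)s}{N(N-s)},\qquad C=\Bigl(2-\frac kK(1-\rho)\Bigr)^{-1}.
\end{equation}
For $2K\le N$ we have $C=(1+\rho)^{-1}$, so the second term of $\rho$ is the correction to the conjecture of~\cite{fghk}. All our results concern zero-error schemes that are linear over the field of the storage code. The results and the plan of the paper are as follows.
\begin{itemize}
\item Section~\ref{sec:pre} fixes the model and the notation.
\item For every GRS code we construct a two-file scheme of rate $C$ (Section~\ref{sec:scheme}). We keep the framework of~\cite{sj3,stxz}, but build the desired queries from a $T$-design padded with extra coordinates. For $T\ge3$ the rate is strictly higher than in~\cite{stxz}, and the error is removed. For $T=2$ the rate is theirs, and $q\ge N$ suffices.
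\item No linear scheme exceeds $C$, for any scalar linear MDS code (Section~\ref{sec:converse}).
\item If $ks<N$, every scheme of rate $C$ yields a $T$-design whose number of blocks is determined by the file size. For GRS codes with $q\ge\binom Ns$, this characterizes the file sizes of optimal schemes (Section~\ref{sec:design}).
\item We derive bounds on the least file size. We also obtain the linear capacity of retrieving $P\ge M/2$ out of $M$ GRS-coded files (Section~\ref{sec:cons}).
\end{itemize}

\section{Preliminaries}\label{sec:pre}

Let $[N]=\{1,\dots,N\}$. The letters $\cS$ and $\cT$ always denote subsets of $[N]$ of sizes $s$ and $T$. From~\eqref{range} we get
\begin{equation}\label{room}
N\ge k+s,\qquad\text{and}\qquad N\ge k+T\ \text{ if } ks<N .
\end{equation}
Indeed, $N\ge2k\ge k+2$ settles $s=1$, and $ks\ge k+s$ settles $s\ge2$. In particular $\rho<1$.

\subsection{Problem setting}

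The files are arbitrary matrices $W_1,W_2\in\F^{\ell\times K}$, so the file size is $L=K\ell$. Let $\bG=(\mathbf g_1,\dots,\mathbf g_N)$ be a $K\times N$ generator matrix of an MDS code over $\F$. Server $n$ stores $W_{mn}=W_m\mathbf g_n$ for $m=1,2$. The code is a GRS code if its words are $(c_nf(\alpha_n))_{n\in[N]}$ with $\deg f<K$, for fixed distinct $\alpha_n\in\F$ and nonzero $c_n\in\F$.

In a \emph{linear scheme}, a user who wants $W_\theta$ draws random queries $Q_n=(Q_{1n},Q_{2n})$ without seeing the files. Here $Q_{1n},Q_{2n}\in\F^{D_n\times\ell}$, and the number of rows $D_n$ may be random. Server $n$ answers $Q_{1n}W_{1n}+Q_{2n}W_{2n}$. There are two requirements.
\begin{itemize}
\item \emph{Correctness:} for every realization of the queries, the answers determine $W_\theta$.
\item \emph{Privacy:} for every $\cT$, the law of $(Q_n)_{n\in\cT}$ does not depend on $\theta$.
\end{itemize}
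A realization always means one of positive probability. The rate is $L/\sum_n\Ex D_n$. The \emph{linear capacity} of the code is the supremum of the rate over all $\ell$ and all linear schemes.

For a given file size we put
\begin{equation}\label{params}
d=\frac{k\ell}N,\qquad \mu=\frac{k(\ell-sd)}{N-s}=\frac{N-ks}{N-s}\,d,\qquad \sigma=d-\mu,\qquad I=L-(1-\rho)k\ell .
\end{equation}
Then $d$ is an integer if and only if $N\mid L$, and
\begin{equation}\label{ident}
\rho k\ell=(k+s-1)d+\mu,\qquad C=\frac{L}{L+I}.
\end{equation}

\subsection{Query spaces and duality}

Let $E=\F^\ell$ be the space of query vectors. A \emph{configuration} is a tuple $\bV=(V_1,\dots,V_N)$ of subspaces of $E$. We identify the linear form $W\mapsto xW\mathbf g_n$ with $x\otimes\mathbf g_n$, and put
\[
|\bV|=\sum_n\dim V_n,\qquad r_{\bG}(\bV)=\dim\sum_n V_n\otimes\mathbf g_n .
\]
Thus $r_\bG(\bV)$ counts the independent symbols of one file that $\bV$ asks for. We call $\bV$ \emph{independent} for $\bG$ if $r_\bG(\bV)=|\bV|$, and \emph{spanning} for $\bG$ if the sum is all of $E\otimes\F^K$. The same terms apply to other generator matrices.

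\begin{lemma}\label{lem:dual}
Let $\bG^\perp$ generate the dual code, and let $\bGa^\perp=(\Gamma_1^\perp,\dots,\Gamma_N^\perp)$ for a configuration $\bGa$. Then
\[
L-r_\bG(\bGa)=|\bGa^\perp|-r_{\bG^\perp}(\bGa^\perp).
\]
In particular, $\bGa$ is spanning for $\bG$ if and only if $\bGa^\perp$ is independent for $\bG^\perp$.
\end{lemma}
\begin{IEEEproof}
The left side is the dimension of the space of files $W$ with $W\mathbf g_n\in\Gamma_n^\perp$ for all $n$. A tuple $(y_n)$ has the form $(W\mathbf g_n)$ if and only if $\sum_ny_n\otimes\mathbf g_n^\perp=0$, where the $\mathbf g_n^\perp$ are the columns of $\bG^\perp$. So this space is isomorphic to the kernel of the map $(y_n)\mapsto\sum_n y_n\otimes\mathbf g_n^\perp$ on $\bigoplus_n\Gamma_n^\perp$. The dimension of that kernel is the right side.
\end{IEEEproof}

The lemma lets us work with a code of dimension $k$.
\begin{itemize}
\item In the \emph{low-rate case} $2K<N$, put $\bH=\bG$ and $V^*=V$ for subspaces $V\subseteq E$.
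\item In the \emph{high-rate case} $2K\ge N$, put $\bH=\bG^\perp$ and $V^*=V^\perp$.
\end{itemize}
In both cases $\bH=(\bh_1,\dots,\bh_N)$ generates an $(N,k)$-MDS code. We write $r=r_\bH$. For a configuration $\bV$ and $\cJ\subseteq[N]$, let
\[
V_\cJ=\sum_{j\in\cJ}V_j,\qquad v_\cJ=\dim V_\cJ,\qquad r_\cJ=\dim\sum_{j\in\cJ}V_j\otimes\bh_j .
\]

\subsection{Designs}

Let $\cB$ be a multiset of $k$-subsets of $[N]$, called blocks. It is a \emph{$T$-design} if, for each $t\le T$, all $t$-subsets of $[N]$ lie in the same number of blocks. For $T\le k$ this is a $T$-$(N,k,\lambda)$ design with repeated blocks allowed. For $T\ge k$ it means that all $k$-subsets occur equally often.

Let $b(\cJ)$ be the number of blocks disjoint from $\cJ$. For any multiset $\cB$, double counting gives
\begin{equation}\label{rec}
(N-k-|\cJ|)\,b(\cJ)=\sum_{j\notin\cJ}b(\cJ\cup\{j\}).
\end{equation}
By inclusion and exclusion, $\cB$ is a $T$-design if and only if $b(\cJ)$ depends only on $|\cJ|$ for $|\cJ|\le T$. In that case $b(\cS)=|\cB|\binom{N-s}k/\binom Nk$. We say that a $T$-design \emph{fits} $L$ if $b(\cS)=\ell-sd$, that is, if
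\begin{equation}\label{fit}
|\cB|=\frac LK\cdot\frac{N-ks}{N}\cdot\frac{\binom Nk}{\binom{N-s}k}.
\end{equation}
For $T=2$ this reads $|\cB|=L/K$. A design that fits $L$ satisfies
\begin{equation}\label{few}
|\cB|\le\ell .
\end{equation}
For $ks=N$ this holds because the design is empty. For $ks<N$, at most $s|\cB|k/N$ blocks meet $\cS$, so $|\cB|(1-ks/N)\le b(\cS)=\ell(1-ks/N)$.

\section{A scheme from padded designs}\label{sec:scheme}

In~\cite{stxz}, each $K$-subset of servers shares one desired query vector. Two servers therefore already see linear dependencies, and the undesired queries must reproduce the dependencies of every order up to $T$. We perturb the shared vectors so that a dependency first appears among $T$ servers.

\subsection{An example for $(M,N,T,K)=(2,5,3,2)$}

\subsubsection{Files and storage code}
Take a $(5,2)$ GRS code over $\mathbb F_{11}$ and $L=30$. Split $E=\mathbb F_{11}^{15}$ into a \emph{pad} $E_0$ of dimension $5$ and ten further coordinates $e_B$, one for each pair $B\subseteq[5]$.

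\subsubsection{The disguising phase}
For the desired file, server $n$ gets two vectors $x_{n,1},x_{n,2}\in E_0$ and the four vectors $e_B+y_{n,B}$ with $n\in B$, where $y_{n,B}\in E_0$. Two servers meet seven pairs, and three servers meet nine. For a suitable choice of the $x$'s and $y$'s (Lemma~\ref{lem:pad}), the $12$ vectors of any two servers are independent, and the $18$ vectors of any three span $14$ dimensions. The ten symbols given by the $x$'s reveal the part of the file along $E_0$. Each $e_B$ is then read at two servers.

For the undesired file, server $n$ gets the values at $\alpha_n$ of four linear and two quadratic vector polynomials, whose $14$ coefficients are independent. This gives the same dimensions $12$ and $14$. After a random change of basis, three servers cannot tell the two families apart.

\subsubsection{The squeezing phase}
The undesired symbols span at most $4\cdot3+2\cdot4=20$ dimensions, and the user downloads $30+20$ symbols. The rate is $3/5$, against $10/17$ in~\cite{stxz} and the conjectured $5/9$.

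\subsection{Preparations}

Call a configuration \emph{regular} if each of its spaces has dimension $d$, any $s$ of them have a direct sum, and any $T$ of them have a sum of dimension $sd+\mu$.

\begin{lemma}\label{lem:pad}
Suppose that $N\mid L$, that a $T$-design $\cB$ fits $L$, and that $q\ge\binom Ns$. Then there is a regular configuration $\bV$ that is independent and spanning for $\bH$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{few} we can write $E=E_0\oplus\spn\{e_B:B\in\cB\}$, with one basis vector for each occurrence of a block and $\dim E_0=\ell_0=\ell-|\cB|$. Each server lies in $k|\cB|/N$ blocks, so $d_0=k\ell_0/N=d-k|\cB|/N$ is a nonnegative integer. Let $V_n$ be spanned by the $d$ vectors
\[
x_{n,1},\dots,x_{n,d_0}\qquad\text{and}\qquad e_B+y_{n,B}\quad(B\ni n),
\]
where $x_{n,i},y_{n,B}\in E_0$. We choose these vectors so that the following hold.
\begin{itemize}
\item[P1:] The $Nd_0=k\ell_0$ tensors $x_{n,i}\otimes\bh_n$ form a basis of $E_0\otimes\F^k$.
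\item[P2:] For every $\cS$, the $sd$ vectors of the servers in $\cS$ form a basis of $E_0\oplus\spn\{e_B:B\cap\cS\ne\emptyset\}$.
\end{itemize}
The space in P2 has dimension $\ell-b(\cS)=sd$. So each condition asks for a determinant, in the coordinates of the $x$'s and $y$'s, to be nonzero.

None of these determinants is the zero polynomial. For P1 we use a cyclic assignment, as in~\cite[Lemma III.2]{sz}. Write the list $1,\dots,N$ out $d_0$ times, cut the result into $\ell_0$ runs of length $k$, and give the $a$th basis vector of $E_0$ to the servers of the $a$th run. Each run consists of $k$ distinct servers, so P1 holds by the MDS property. For P2 with a given $\cS$, pick one $n\in B\cap\cS$ for each block $B$ meeting $\cS$, and put $y_{n,B}=0$. Exactly $\ell_0$ of the $x$'s and $y$'s of the servers in $\cS$ remain, and we let them be a basis of $E_0$.

Each variable has degree at most one in each determinant, and it occurs in at most $1+\binom{N-1}{s-1}<\binom Ns\le q$ of them. The product of the determinants is thus a nonzero polynomial of degree less than $q$ in every variable. Hence it is nonzero at some point over $\F$.

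By P1, the space $\sum_nV_n\otimes\bh_n$ contains $E_0\otimes\F^k$. It then contains $e_B\otimes\bh_n$ for the $k$ servers $n\in B$, and so contains $e_B\otimes\F^k$. Thus $\bV$ is spanning. By P2 each $V_n$ has dimension $d$, so $|\bV|=k\ell$ and $\bV$ is independent. P2 also shows that any $s$ spaces have a direct sum and that $v_\cT=\ell-b(\cT)$. Finally,~\eqref{rec} gives $b(\cS)-b(\cT)=kb(\cS)/(N-s)=\mu$, so $v_\cT=sd+\mu$.
\end{IEEEproof}

\begin{lemma}\label{lem:iso}
Let $\bV$ and $\bU$ be regular, and let $n_0\in\cT$. Some automorphism of $E$ maps $V_n$ onto $U_n$ for all $n\in\cT$. It can be chosen to map any given complement of $V_{n_0}\cap V_{\cT\setminus\{n_0\}}$ in $V_{n_0}$ onto any given complement of $U_{n_0}\cap U_{\cT\setminus\{n_0\}}$ in $U_{n_0}$.
\end{lemma}
\begin{IEEEproof}
The kernel of the summation map $\bigoplus_{n\in\cT}V_n\to E$ has dimension $Td-(sd+\mu)=\sigma$. Since any $s$ spaces have a direct sum, this kernel projects injectively into each $V_n$, with image $V_n\cap V_{\cT\setminus\{n\}}$. Take a basis of the kernel, and extend its projection to a basis of $V_n$ for each $n\in\cT$, using the given complement at $n_0$. Do the same for $\bU$. Matching these bases gives an isomorphism $\bigoplus V_n\to\bigoplus U_n$ that maps kernel onto kernel. It induces an isomorphism $V_\cT\to U_\cT$, which we extend to $E$.
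\end{IEEEproof}

\subsection{The general scheme}

Let the storage code be a GRS code, and assume the hypotheses of Lemma~\ref{lem:pad}.

\subsubsection{The disguising phase}
Take $\bV$ from Lemma~\ref{lem:pad}. Its existence shows that $\sigma$ and $\mu$ are nonnegative integers with $sd+\mu\le\ell$. Choose $sd+\mu=s\sigma+(s+1)\mu$ independent vectors of $E$, and let $F$ be their span. Use them as the coefficients of vector polynomials $z_1,\dots,z_\sigma$ of degree $s-1$ and $u_1,\dots,u_\mu$ of degree $s$. Put
\[
U_n=\spn\{z_1(\alpha_n),\dots,z_\sigma(\alpha_n),u_1(\alpha_n),\dots,u_\mu(\alpha_n)\}.
\]
By interpolation, $\bU$ is regular and $U_\cT=F$ for all $\cT$. The query spaces are $\Gamma_n=V_n^*$ for the desired file and $\Gamma_n'=U_n^*$ for the undesired file. All of them have dimension $L/N$. The configuration $\bGa$ is spanning for $\bG$, by Lemma~\ref{lem:dual} in the high-rate case.

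We single out a server $n_0$, and a subspace $\Pi_\cT\subseteq\Gamma_{n_0}$ for each $\cT\ni n_0$. Applied to $\bU$, the same definition gives a subspace $\Pi'\subseteq\Gamma'_{n_0}$ that does not depend on $\cT$.
\begin{itemize}
\item In the low-rate case, $n_0=K+s$ and $\Pi_\cT=V_{n_0}\cap V_{\cT\setminus\{n_0\}}$. Then $\Pi'=\spn\{z_1(\alpha_{n_0}),\dots,z_\sigma(\alpha_{n_0})\}$.
\item In the high-rate case, $n_0=K+1$ and $\Pi_\cT=V_\cT^\perp=\bigcap_{n\in\cT}\Gamma_n$. Then $\Pi'=F^\perp$.
\end{itemize}
There are at most $\binom{N-1}s\le q$ spaces $\Pi_\cT$, all of the same dimension. They have a common complement in $\Gamma_{n_0}$. It can be built one vector at a time, since a vector space over $\F$ is not a union of $q$ proper subspaces.

We now \emph{mark} one subspace in each query space. For $n<n_0$ we mark the whole space, and for $n>n_0$ the zero space. In $\Gamma_{n_0}$ we mark the common complement, and in $\Gamma'_{n_0}$ any complement of $\Pi'$. The two marked subspaces of server $n$ have the same dimension, which we call $I_n$.

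The user draws two independent uniform automorphisms of $E$, and applies one to $\bGa$ and the other to $\bGa'$, marks included. For each resulting space the user independently draws a uniform ordered basis whose first $I_n$ vectors span the marked subspace. Server $n$ receives its basis for $W_1$ and its basis for $W_2$.

For privacy it suffices to find, for each $\cT$, an automorphism of $E$ that maps $\Gamma_n$ onto $\Gamma_n'$ for all $n\in\cT$ and respects the marks. The views of $\cT$ on the two files are then independent and identically distributed. In the low-rate case, Lemma~\ref{lem:iso} gives this automorphism. In the high-rate case, take the inverse transpose of the map in Lemma~\ref{lem:iso}. If $n_0\in\cT$, it sends $\Pi_\cT$ to $\Pi'$, and so sends the marked subspace of $\Gamma_{n_0}$ to a complement of $\Pi'$ in $\Gamma'_{n_0}$. Any two such complements are related by a map $\mathrm{id}+\varphi$ with $\varphi:E\to\Pi'$ and $\varphi(\Pi')=0$. This map is invertible and preserves every $\Gamma_n'$, since they all contain $\Pi'$. Composing with it corrects the mark.

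\subsubsection{The squeezing phase}
Server $n$ applies its two bases to $W_{1n}$ and $W_{2n}$, which gives symbols $X_1,\dots,X_{L/N}$ and $Y_1,\dots,Y_{L/N}$. We use the combination function of~\cite{sj3,stxz}: the server returns $X_i$ and $Y_i$ for $i\le I_n$, and $X_i+Y_i$ for $i>I_n$.

Suppose that a query vector is a polynomial in $\alpha_n$ of degree $a$. The symbols it produces are $c_np(\alpha_n)$ for a polynomial $p$ of degree less than $K+a$. Any $K+a$ of them therefore determine the rest. This is the Schur product argument of~\cite{fghk}.

In both cases $\Gamma'_n$ has a basis of such vectors, of degrees $n_0-K-1$ and $n_0-K$, and those of the lower degree span $\Pi'$ at server $n_0$. In the low-rate case these are the $z_i$ and the $u_i$. In the high-rate case, extend the chosen coefficients to a basis of $E$, and write $\hat f$ for the dual basis vector corresponding to $f$. Then $U_n^\perp$ is the direct sum of the constant space $F^\perp$ and the span of the $(s-1)d+\mu$ vectors $\hat f_{a+1}-\alpha_n\hat f_a$. Here $f_a,f_{a+1}$ run over the pairs of consecutive coefficients of each polynomial.

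The servers $n<n_0$ return all their undesired symbols separately. These determine the symbols of the lower degree at every server, and hence those along $\Pi'$ at server $n_0$. Together with the marked complement, the user then knows all undesired symbols of server $n_0$. This determines the symbols of the higher degree at every server. The user subtracts the undesired symbols from the sums and obtains all desired symbols. These determine the file because $\bGa$ is spanning.

The download is $L+\sum_nI_n$. The sum $\sum_n I_n$ equals $(K+s-1)d+\mu$ in the low-rate case and $K(\ell-d)+(s-1)d+\mu$ in the high-rate case. By~\eqref{params} and~\eqref{ident}, it equals $I$ in both. This leads to the following theorem.

\begin{theorem}\label{thm:scheme}
Assume~\eqref{range}, and let the storage code be a GRS code. If $q\ge\binom Ns$, $N\mid L$, and some $T$-design fits $L$, then there is a linear scheme of rate $C$ with file size $L$ and fixed download lengths. For every $q\ge N$, rate $C$ is attained at some file size.
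\end{theorem}
\begin{IEEEproof}
Only the last sentence remains to be proved. If $ks=N$, take the empty design and $\ell=s$. Otherwise take every $k$-subset $N-ks$ times, and $\ell=N\binom{N-s}k$. If $q<\binom Ns$, choose $e$ with $q^e\ge\binom Ns$, and read $e$ rows of a file as one row over $\mathbb F_{q^e}$. The stored data are unchanged, since $\bG$ has entries in $\F$. The scheme over $\mathbb F_{q^e}$ is $\F$-linear and has the same rate.
\end{IEEEproof}

\begin{remark}
For $T=2$ we have $C=\frac{N^2-N}{N^2+KN-2K}$, the rate of~\cite{stxz}. For $T\ge3$, $C$ is strictly larger than the rate $L/(L+I')$ of~\cite[Section VII]{stxz}. There $L=K\binom NK$ and $I'=\sum_{t=1}^T\lambda_t\binom{N-T}{K-t}$, with $\lambda_1=\min\{K+s,N\}$ and $\lambda_t=\binom s{t-1}\min\{N,KT/t\}$ for $t\ge2$. Every nonzero term has $t\le K$ and $K+T-t\le N$, so $\lambda_t\ge\binom s{t-1}(K+T-t)$. Vandermonde's identity then gives $I'/L\ge1-\frac{(N-K)(N-T)}{N(N-1)}$. This is what $I/L$ becomes when $N-s$ is replaced by $N-1$ in~\eqref{rho}, so it exceeds $I/L$. For their example $(2,6,3,3)$, the rate rises from $4/7$ to $3/5$.
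\end{remark}

\section{The converse bound}\label{sec:converse}

In this section and the next, the storage code is any linear $(N,K)$-MDS code over $\F$. Call a pair $(\bGa,\bGa')$ of random configurations \emph{admissible} if $\bGa$ is always spanning for $\bG$, and $(\Gamma_n)_{n\in\cT}$ and $(\Gamma_n')_{n\in\cT}$ have the same law for every $\cT$.

Given a linear scheme, let $\Gamma_n$ be the row space of $Q_{2n}$ when $\theta=2$, and let $\Gamma_n'$ be that row space when $\theta=1$. This pair is admissible, by correctness and privacy. When $\theta=1$, the answers span a space of linear forms that contains all $L$ coordinates of $W_1$. Its quotient by those coordinates is $\sum_n\Gamma_n'\otimes\mathbf g_n$. Hence
\begin{equation}\label{download}
\sum_nD_n\ge L+r_\bG(\bGa')\qquad\text{when }\theta=1 .
\end{equation}
It remains to bound $\Ex\,r_\bG(\bGa')$. The first lemma is the linear version of a step in the converses of~\cite{sj3,stxz}.

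\begin{lemma}\label{lem:mds}
For any configuration $\bV$ and disjoint $\cJ,\cK\subseteq[N]$ with $|\cK|\le k-1$, we have $r_{\cJ\cup\cK}\ge v_\cJ+\sum_{n\in\cK}\dim V_n$.
\end{lemma}
\begin{IEEEproof}
The spaces $V_n\otimes\bh_n$ with $n\in\cK$ have a direct sum, contained in $E\otimes\spn\{\bh_n:n\in\cK\}$. Pass to the quotient by the latter space. Each $\bh_j$ with $j\in\cJ$ stays nonzero, by the MDS property. Choose a basis of $V_\cJ$ from $\bigcup_{j\in\cJ}V_j$, and tensor each basis vector with the corresponding $\bh_j$. This gives $v_\cJ$ independent elements of the quotient.
\end{IEEEproof}

For a configuration $\bV$ with $r=r(\bV)$, define
\[
e_\cS=\sum_{j\notin\cS}(r_{\cS\cup\{j\}}-r_\cS)-(r-r_\cS),\qquad \Delta_\cS=e_\cS+(r_\cS-v_\cS).
\]
Here $e_\cS\ge0$ by subadditivity of dimension, and $r_\cS\ge v_\cS$ by Lemma~\ref{lem:mds}. The next lemma bounds $r$ from both sides by one quantity whose terms each involve only $T$ servers. The chain in its proof is a filtration of Harder-Narasimhan type~\cite{hn}, and we prove what we need about it.

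\begin{lemma}\label{lem:local}
For each $\cS$ and $j\notin\cS$ there is a real function $\psi_{\cS,j}$ of the $T$ spaces $(V_n)_{n\in\cS\cup\{j\}}$ such that every configuration satisfies
\[
(N-s)(r-r_\cS)\ \ge\ \sum_{j\notin\cS}\psi_{\cS,j}\ \ge\ kr-(2k-1)r_\cS+\Delta_\cS .
\]
\end{lemma}
\begin{IEEEproof}
In this proof $j$ runs over the $N-s\ge k$ servers outside $\cS$. Let
\[
X=(E\otimes\F^k)\Big/\sum_{n\in\cS}V_n\otimes\bh_n ,
\]
and let $X_j$ and $X'$ be the images of $E\otimes\bh_j$ and $V_\cS\otimes\F^k$ in $X$. Then $\dim X'=kv_\cS-r_\cS$ and $X/X'=(E/V_\cS)\otimes\F^k$. It follows that $X'\cap X_j$ is the image of $V_\cS\otimes\bh_j$. For a subspace $Z\subseteq X'$, let $\phi(Z)$ be the average of $\dim(Z\cap X_j)$ over $j$. In particular $\phi(X')\le v_\cS$.

Build a chain $0=Z_0\subsetneq\dots\subsetneq Z_p=X'$ by letting $Z_a$ maximize
\[
\frac{\phi(Z)-\phi(Z_{a-1})}{\dim Z-\dim Z_{a-1}}\qquad\text{over } Z_{a-1}\subsetneq Z\subseteq X' ,
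\]
with ties broken by a fixed rule. The chain depends only on $(V_n)_{n\in\cS}$. The first maximum is at most $1$. The maxima do not increase, because $Z_{a+1}$ was a candidate at step $a$. The last one is at least $1/k$, because any $k$ of the spaces $X'\cap X_j$ span $X'$, and hence span $X'/Z_{p-1}$. Write the $a$th maximum as $1/\gamma_a$, and put $Z_{p+1}=X$ and $\gamma_{p+1}=k$. Then
\[
1\le\gamma_1\le\dots\le\gamma_{p+1}=k .
\]

Let $Y_j$ be the image of $V_j\otimes\bh_j$ in $X$, and let $Y=\sum_jY_j$, so that $\dim Y=r-r_\cS$. For a subspace $A\subseteq X$, put $\delta_a(A)=\dim(A\cap Z_a)-\dim(A\cap Z_{a-1})$. Define
\[
\psi_{\cS,j}=\sum_{a=1}^{p+1}\gamma_a\delta_a(Y_j).
\]

The first inequality follows by summing over $a$ the bound
\[
\gamma_a\sum_j\delta_a(Y_j)\le(N-s)\,\delta_a(Y).
\]
To prove it for $a\le p$, put $Z=Z_{a-1}+(Y\cap Z_a)$. Then $\dim Z-\dim Z_{a-1}=\delta_a(Y)$, and $(Y_j\cap Z_a)/(Y_j\cap Z_{a-1})$ embeds in $(X_j\cap Z)/(X_j\cap Z_{a-1})$. So the average of $\delta_a(Y_j)$ is at most $\phi(Z)-\phi(Z_{a-1})\le\delta_a(Y)/\gamma_a$. For $a=p+1$, the bound holds because the images of any $k$ of the $Y_j$ in $(E/V_\cS)\otimes\F^k$ have a direct sum.

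For the second inequality, put
\[
\epsilon_a=\sum_j\dim\frac{Y_j+Z_{a-1}}{Z_{a-1}}-\dim\frac{Y+Z_{a-1}}{Z_{a-1}}\ \ge0 ,
\]
and note that $\epsilon_1=e_\cS$. Summation by parts, with $\gamma_0=0$, gives
\begin{equation}\label{abel}
\sum_j\psi_{\cS,j}-\sum_{a=1}^{p+1}\gamma_a\delta_a(Y)=\sum_{a=1}^{p+1}(\gamma_a-\gamma_{a-1})\epsilon_a\ge e_\cS .
\end{equation}
For $a\le p$ let $m_a=\dim Z_a-\dim Z_{a-1}$. Then $\delta_a(Y)\le m_a$, $\sum_am_a=kv_\cS-r_\cS$, and $\sum_am_a/\gamma_a=\phi(X')\le v_\cS$. From $(\gamma_a-k+1)^2\ge0$ we get $k-\gamma_a\le(k-1)^2/\gamma_a-(k-2)$. Therefore
\[
\sum_{a\le p}(k-\gamma_a)\delta_a(Y)\le\sum_{a\le p}(k-\gamma_a)m_a\le(k-1)^2v_\cS-(k-2)(kv_\cS-r_\cS)=v_\cS+(k-2)r_\cS .
\]
Hence $\sum_{a\le p+1}\gamma_a\delta_a(Y)\ge k(r-r_\cS)-v_\cS-(k-2)r_\cS$. Adding~\eqref{abel} completes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:main}
Let $(\bGa,\bGa')$ be admissible, and put $\bV=\bGa^*$ and $\bU=(\bGa')^*$. Then $\Ex\,r_\bG(\bGa')\ge I$. If equality holds, then $\Ex\,r(\bU)=\rho k\ell$, every realization of $\bV$ is independent and spanning for $\bH$, and any $s$ of its spaces have a direct sum.
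\end{lemma}
\begin{IEEEproof}
The expectations of $r_\cS$ and $\psi_{\cS,j}$ are the same for $\bU$ and $\bV$. Apply the first inequality of Lemma~\ref{lem:local} to $\bU$ and the second to $\bV$. Averaging over $\cS$ gives
\[
(N-s)\,\Ex\,r(\bU)\ge k\,\Ex\,r(\bV)+(N-s-2k+1)\,\bar r+\bar\Delta ,
\]
where $\bar r$ and $\bar\Delta$ are the averages of $\Ex\,r_\cS(\bV)$ and $\Ex\,\Delta_\cS(\bV)$.

In the low-rate case, $N-s-2k+1\ge0$. For $s\le2$ this follows from $N>2k$, and for $s\ge3$ from $ks-s-2k+1=(s-2)(k-1)-1\ge0$. Han's inequality~\cite{han} says that the average of $r_\cS$ over all $\cS$ is at least $sr/N$, so $\bar r\ge\frac sN\Ex\,r(\bV)$. In the high-rate case $\bV$ is independent by Lemma~\ref{lem:dual}, so $\bar r=\frac sN\Ex\,r(\bV)$. Since $(N-s)\rho=k+(N-s-2k+1)s/N$, in both cases
\begin{equation}\label{key}
\Ex\,r(\bU)\ge\rho\,\Ex\,r(\bV)+\frac{\bar\Delta}{N-s}.
\end{equation}

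In the low-rate case $r(\bV)=L$ and $I=\rho L$, so the bound follows. In the high-rate case $\Ex|\bU|=\Ex|\bV|=\Ex\,r(\bV)$, and Lemma~\ref{lem:dual} gives
\[
L-\Ex\,r_\bG(\bGa')=\Ex|\bU|-\Ex\,r(\bU)\le(1-\rho)\,\Ex\,r(\bV)-\frac{\bar\Delta}{N-s}\le(1-\rho)k\ell=L-I .
\]

Suppose that equality holds. In both cases $\bV$ is then always spanning for $\bH$, $\Ex\,r(\bU)=\rho k\ell$, and $\bar\Delta=0$. So $r_\cS=v_\cS$ and $e_\cS=0$ for all $\cS$. For $n\in\cS$, Lemma~\ref{lem:mds} gives $v_\cS=r_\cS\ge v_{\cS\setminus\{n\}}+\dim V_n$, so the sum $V_\cS$ is direct. The same lemma then gives $r_{\cS\cup\{j\}}=r_\cS+\dim V_j$ for $j\notin\cS$. Hence $0=e_\cS=|\bV|-r(\bV)$, and $\bV$ is independent.
\end{IEEEproof}

Inequality~\eqref{download}, Lemma~\ref{lem:main} and Theorem~\ref{thm:scheme} together give our first main result.

\begin{theorem}\label{thm:cap}
Assume~\eqref{range}, and let there be two files. For any linear $(N,K)$-MDS storage code over $\F$, every linear scheme has rate at most $C$. For every GRS code, the linear capacity equals $C$.
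\end{theorem}

\section{Optimal schemes contain designs}\label{sec:design}

Assume that $ks<N$, and fix a linear scheme of rate $C$ and file size $L$. Define $\bV$ and $\bU$ from its queries for $W_2$ as in Section~\ref{sec:converse}. Equality must hold in Lemma~\ref{lem:main}, and in~\eqref{download} for every realization.

For a realization of $\bV$ and a subspace $Z\subseteq E$, put $\omega(Z)=\sum_n\dim(V_n\cap Z)$. Since $\bV$ is independent, the spaces $(V_n\cap Z)\otimes\bh_n$ have a direct sum inside $Z\otimes\F^k$. Hence $\omega(Z)\le k\dim Z$, and we call $Z$ \emph{tight} if equality holds. If $Z$ and $Z'$ are tight, then
\[
\omega(Z+Z')\ge\omega(Z)+\omega(Z')-\omega(Z\cap Z')\ge k\dim(Z+Z'),
\]
so a sum of tight spaces is tight. Since $|\bV|=k\ell$, for every $\cJ$ we also have
\begin{equation}\label{tight}
\sum_{j\notin\cJ}(v_{\cJ\cup\{j\}}-v_\cJ)=k\ell-\omega(V_\cJ)\ge k(\ell-v_\cJ),
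\end{equation}
with equality if and only if $V_\cJ$ is tight.

\begin{lemma}\label{lem:equal}
In every realization, all $V_n$ and $U_n$ have dimension $d$, every $V_\cS$ is tight, and $v_\cT(\bU)=r(\bU)-(k-1)d$ for every $\cT$. In particular $N\mid L$.
\end{lemma}
\begin{IEEEproof}
The average of $\dim V_n$ is $d$, and the sums $V_\cS$ are direct. So the average of $v_\cS(\bV)$ is $sd$. By~\eqref{tight}, the average of $v_\cT(\bV)$ is at least $sd+\mu$. By Lemma~\ref{lem:mds},
\begin{equation}\label{alpha}
r(\bU)\ge v_\cT(\bU)+\sum_{n\in\cK}\dim U_n\qquad\text{whenever }|\cK|=k-1\text{ and }\cK\cap\cT=\emptyset .
\end{equation}
Average over $(\cT,\cK)$, take expectations, and use privacy. This gives $\Ex\,r(\bU)\ge sd+\mu+(k-1)d=\rho k\ell$. By Lemma~\ref{lem:main} the two sides are equal. So~\eqref{alpha} is always an equality, and every $V_\cS$ is tight.

Let $i\ne j$. By~\eqref{room} there are a set $\cT$ and a disjoint $(k-2)$-set $\cK_0$, both avoiding $i$ and $j$. Comparing~\eqref{alpha} for $\cK_0\cup\{i\}$ and $\cK_0\cup\{j\}$ shows that $\dim U_i=\dim U_j$ always. Since $T\ge2$, privacy gives $\dim V_i=\dim V_j$ always. Thus every $V_n$ has dimension $d$, and by privacy so does every $U_n$. The formula for $v_\cT(\bU)$ is now the equality in~\eqref{alpha}.
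\end{IEEEproof}

So far $r(\bU)$, and with it the total download, might still be random. The next lemma excludes this. It uses the fact that each server knows the length of its own answer.

\begin{lemma}\label{lem:var}
Every realization of $\bV$ is regular.
\end{lemma}
\begin{IEEEproof}
It remains to show that $v_\cT=sd+\mu$. Let $\xi_n$ be the average of $v_\cT-sd-\mu$ over the sets $\cT\ni n$. It is computed from the queries for $W_2$, that is, from $\bV$ if $\theta=2$ and from $\bU$ if $\theta=1$.

Let $\theta=2$. For each $\cS$, equality in~\eqref{tight} says that the average of $v_{\cS\cup\{j\}}$ over $j\notin\cS$ is $sd+\mu$. Averaging over $\cS\ni n$ gives $\xi_n=0$.

Let $\theta=1$, and put $\xi=r(\bU)-\rho k\ell$, so that $\Ex\,\xi=0$. Lemma~\ref{lem:equal} and~\eqref{ident} give $v_\cT-sd-\mu=\xi$ for all $\cT$, so $\xi_n=\xi$. Moreover $r_\bG(\bGa')=I+\xi$. This is immediate in the low-rate case, and in the high-rate case it follows from Lemma~\ref{lem:dual} and $|\bU|=k\ell$. Equality in~\eqref{download} now reads $\sum_nD_n=L+I+\xi$.

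The product $D_n\xi_n$ is an average of functions of $T$ queries each. Its expectation is therefore the same for $\theta=1$ as for $\theta=2$, where it is zero. Summing over $n$ for $\theta=1$, we get
\[
0=\Ex\bigl[(L+I+\xi)\,\xi\bigr]=\Ex\,\xi^2 .
\]
Thus $v_\cT(\bU)=sd+\mu$ always. By privacy the same holds for $\bV$.
\end{IEEEproof}

\begin{lemma}\label{lem:blocks}
Some $T$-design fits $L$.
\end{lemma}
\begin{IEEEproof}
Fix a realization of $\bV$, and put $c(\cJ)=\ell-v_\cJ$. If $|\cJ|\ge s$, then $V_\cJ$ is a sum of spaces $V_\cS$, so it is tight. Equality in~\eqref{tight} then reads
\[
(N-k-|\cJ|)\,c(\cJ)=\sum_{j\notin\cJ}c(\cJ\cup\{j\}).
\]
Let $\cB$ contain each $k$-subset $B$ with multiplicity $c([N]\setminus B)$. Then $b(\cJ)=c(\cJ)$ when $|\cJ|=N-k$. By~\eqref{rec}, $b$ and $c$ satisfy the same recursion. Downward induction gives $b(\cJ)=c(\cJ)$ for $s\le|\cJ|\le N-k$.

By~\eqref{room} this range includes $|\cJ|=T$. So Lemma~\ref{lem:var} shows that $b(\cT)=\ell-sd-\mu$ for every $\cT$. By~\eqref{rec} again, $b(\cJ)$ depends only on $|\cJ|$ for all $|\cJ|\le T$. Hence $\cB$ is a $T$-design, and it fits $L$ because $b(\cS)=c(\cS)=\ell-sd$.
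\end{IEEEproof}

Lemmas~\ref{lem:equal} and~\ref{lem:blocks} and Theorem~\ref{thm:scheme} give our second main result.

\begin{theorem}\label{thm:design}
Assume~\eqref{range} with $ks<N$, and let there be two files. If a linear scheme of rate $C$ and file size $L$ exists for some linear $(N,K)$-MDS code over $\F$, then $K\mid L$, $N\mid L$, and there is a $T$-design on $N$ points with block size $k$ whose number of blocks is given by~\eqref{fit}. Conversely, under these conditions such a scheme exists for every GRS code with $q\ge\binom N{T-1}$.
\end{theorem}

\section{Some consequences}\label{sec:cons}

\subsection{The least file size}

For $T=2$, the field condition is $q\ge N$, which every GRS code satisfies.

\begin{corollary}\label{cor:two}
Let $T=2$ and $2\le K\le N-2$, and let the storage code be any GRS code. A two-file linear scheme of rate $\frac{N^2-N}{N^2+KN-2K}$ and file size $L$ exists if and only if there is a $2$-$(N,K,\lambda)$ design, for some $\lambda$, with exactly $L/K$ blocks. In particular $L\ge KN$. For $m\ge2$, the value $L=KN$ is attained
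\begin{enumerate}
\item for $(N,K)=(m^2+m+1,\,m+1)$ if and only if there is a projective plane of order $m$;
\item for $(N,K)=(4m-1,\,2m-1)$ if and only if there is a Hadamard matrix of order $4m$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Here~\eqref{fit} says $|\cB|=L/K$. Complementing all blocks turns a $2$-design into a $2$-design, so we may take the block size to be $K$. Each point then lies in $L/N$ blocks, so $N\mid L$ is automatic. The first claim now follows from Theorem~\ref{thm:design}. The rest follows from three standard facts~\cite{stinson}. A $2$-$(N,K,\lambda)$ design with $2\le K<N$ has at least $N$ blocks (Fisher's inequality), and if it has exactly $N$ then $\lambda=K(K-1)/(N-1)$. A projective plane of order $m$ is a $2$-$(m^2+m+1,m+1,1)$ design. A $2$-$(4m-1,2m-1,m-1)$ design exists if and only if a Hadamard matrix of order $4m$ does.
\end{IEEEproof}

For example, take $(N,K)=(23,11)$. The scheme of~\cite{stxz} has $L=14{,}872{,}858$ and $q\ge646{,}646$. A Hadamard matrix of order $24$ gives the same rate with $L=253$ and $q=23$, and no linear scheme of this rate has a smaller file size.

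For general $T$, the exponent of $N$ in the least file size is governed by $\min\{T,k\}$.

\begin{corollary}
Assume~\eqref{range} with $ks<N$, and let $t=\min\{T,k\}$. Every two-file linear scheme of rate $C$ has $L\ge K\binom Nt/\binom kt$. In particular, $L\ge K\binom NK$ when $T\ge k$. For every GRS code with $q\ge\binom Ns$, some such scheme has $L\le KN(cN/t)^{ct}$, where $c$ is an absolute constant.
\end{corollary}
\begin{IEEEproof}
The design in Theorem~\ref{thm:design} is nonempty, so it covers every $t$-subset. Thus $|\cB|\ge\binom Nt/\binom kt$, and~\eqref{few} gives the lower bound. Kuperberg, Lovett and Peled~\cite{klp} proved that for all $1\le t\le k\le N$ there is a nonempty $t$-$(N,k,\lambda)$ design with at most $(cN/t)^{ct}$ blocks. For our $t$ it is a $T$-design. Let $b_0$ be the number of its blocks disjoint from $\cS$, which is positive by~\eqref{room}. Then $N-ks$ copies of the design fit $L=KNb_0$, and Theorem~\ref{thm:scheme} applies.
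\end{IEEEproof}

\subsection{The multi-file version}

Now let there be $M$ files, of which the user wants $P$. Linear schemes are defined as before, with $\theta$ ranging over the $P$-subsets of the files, and the rate is $PL/\sum_n\Ex D_n$.

\begin{theorem}
Assume~\eqref{range} and $M/2\le P<M$. For every GRS code, the linear capacity of retrieving $P$ out of $M$ files is
\[
\frac{P}{P+(M-P)(C^{-1}-1)} .
\]
\end{theorem}
\begin{IEEEproof}
Fix a request, and stack its $M-P$ undesired files into one file with $(M-P)\ell$ rows. Since $M-P\le P$, some other request contains all of these files. The query spaces for the stacked file under the two requests form an admissible pair. The argument for~\eqref{download} and Lemma~\ref{lem:main} show that the expected download is at least $PL+(M-P)I$.

For achievability we use the combination rule of~\cite[Section V-B]{stxz}, over an extension field if necessary. Query each desired file by $\bGa$ and each undesired file by $\bGa'$, with independent randomness. Server $n$ returns the first $I_n$ symbols of every file. At each remaining position it returns $P$ combinations of the $M$ symbols, given by a fixed generator matrix of an $(M,P)$-MDS code. Privacy and the recovery of the undesired symbols are as in Section~\ref{sec:scheme}. The $P$ combinations then yield the $P$ desired symbols. The download is $\sum_n\bigl(MI_n+P(L/N-I_n)\bigr)=PL+(M-P)I$, and $I/L=C^{-1}-1$.
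\end{IEEEproof}

\section{Conclusion}

Under~\eqref{range} we have determined the two-file linear capacity of GRS-coded storage. When $k(T-1)<N$ and $q\ge\binom N{T-1}$, we have also shown that its optimal schemes exist at exactly the file sizes that $T$-designs allow. The following questions are not settled here.
\begin{itemize}
\item What is the two-file linear capacity throughout the range $k(T-1)>N$? There, $T-1$ spaces of dimension $k\ell/N$ cannot have a direct sum, so regular configurations do not exist.
\item Does padding also help in retrieving one out of $M\ge3$ files?
\item For $T\ge3$, can the condition $q\ge\binom N{T-1}$ in Theorem~\ref{thm:design} be weakened to $q\ge N$?
\end{itemize}

\end{document}
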